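# Exact Simulation of Zero-Variance Changes of Measure and Quasi-Stationary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-variance change of measure for a survival probability is the law of a killed Markov chain conditioned to survive. Its long-horizon counterpart is defined by a Perron–Frobenius eigenproblem. We show that these measures, and the associated quasi-stationary distribution, can be sampled exactly from a one-step simulator without solving the equations that define them. We assume that the $n$-step survival probability is at most $\kappa\lambda^n$ from every state and at least $\lambda^n/\kappa$ from one state $a$. Here $\kappa$ is known, and $\lambda$ is unknown apart from a lower bound $\lambda_0>0$. A conditioned path of length $n$ from $a$ then costs $O(n^2/\lambda_0)$ expected transitions. If removing the transitions into $a$ opens a known spectral gap, the quasi-stationary distribution and the Perron–Frobenius twisted chain can be sampled at polynomial expected cost. Under an $m$-step conditional Doeblin condition at $a$ with known constant $c$, and with $\tau=m/c$, the costs are $O(\tau^2/\lambda_0)$ for a quasi-stationary sample and $O(\tau(n+\tau)/\lambda_0)$ for $n$ twisted steps from $a$. The implied constants are polynomial in $\kappa$. For $m=1$, both orders are optimal in the worst case.

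*Key words:* importance sampling; perfect simulation; quasi-stationary distribution; Bernoulli factory

*MSC subject classification:* Primary: 65C40; secondary: 60J22, 68U20

## 1. Introduction

Let $X$ be a Markov chain with kernel $P$, and consider a Feynman–Kac expectation

$$\mathrm E_x\Big[f(X_T)\prod_{j=1}^T\beta(X_{j-1},X_j)\Big],\qquad \beta,f\ge0 .$$

Importance sampling computes it with zero variance when paths are drawn in proportion to the integrand. Awad, Glynn, and Rubinstein [6] describe this change of measure, for a larger class of functionals, as a Markov chain whose kernel is reweighted by the solution of a linear system. For long horizons they propose [6, Example 20] the time-homogeneous kernel

$$M(x,dy)=\frac{\beta(x,y)P(x,dy)\,v(y)}{\lambda v(x)},$$

where $\lambda$ and $v$ are the Perron–Frobenius eigenvalue and eigenfunction. When the state space is too large for such equations to be solved, the standard remedy is to substitute an approximate solution, and hence to sample from a different law.

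We ask whether that substitution is necessary. Suppose that one can only run the original chain, and knows an approximation to $v$ that is correct within a constant factor. Can one generate paths from the exact change of measure?

Bounded weights can be rescaled into survival probabilities, and the approximation can be absorbed into them (Example 1). The question is then about a sub-Markov kernel $K$. The zero-variance measure is the law of the chain conditioned on survival, and $M$ is the kernel of the so-called $Q$-process. The left eigenmeasure $\eta$, with $\eta K=\lambda\eta$, is a *quasi-stationary distribution*.

Without killing, $\lambda=1$, and exact sampling from $\eta$ is a classical subject (Asmussen et al. [5], Propp and Wilson [21], Murdoch and Green [19]). Killing creates two new difficulties. Surviving paths are exponentially rare, and the regenerative formula for $\eta$ contains the powers $\lambda^{-n}$ of an unknown number. The usual methods, based on stochastic approximation (Aldous et al. [1], Blanchet et al. [7]) or on particle systems (Whiteley and Kantas [22]), are exact only in a limit.

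Our results all assume a known bound $\kappa$ on how far survival probabilities depart from $\lambda^n$, and a known lower bound $\lambda_0$ on $\lambda$ (Assumption 1). Paths in the following summary start at a distinguished state $a$.

- The zero-variance measure over $n$ steps can be sampled exactly with $O(n^2/\lambda_0)$ expected simulator calls (Theorem 1).
- Given also a spectral gap at $a$, both $\eta$ and $M$ can be sampled exactly at polynomial expected cost, and one can flip a coin whose bias is exactly $\lambda$ (Theorem 2). Uniform mixing is not required.
- Given instead a conditional Doeblin condition at $a$ with time scale $\tau$, a sample from $\eta$ costs $O(\tau^2/\lambda_0)$. The first $n$ steps of the conditioned chain cost $O(\tau(n+\tau)/\lambda_0)$, for every finite or infinite horizon (Theorem 3).
- For a one-step Doeblin condition and an infinite horizon, these last two orders are optimal in the worst case. The first remains necessary even for approximate sampling (Theorem 4).

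No bound depends directly on the size of the state space. We obtain the zero-variance *measure*, not a zero-variance *estimator*, because the likelihood ratio remains unknown. We have not optimized the dependence on $\kappa$ or the degree of the polynomial in Theorem 2.

The closest earlier work is that of Lee, Doucet, and Łatuszyński [15]. They sample finite-horizon Feynman–Kac paths in expected time $O(n^2)$ by adding an artificial atom to a conditional particle filter. Their sampler is exact provided that a user-supplied minorization constant is valid, and that constant depends on how well the atom is tuned to the unknown normalizing constants. Theorem 1 removes this dependence in our time-homogeneous setting, and Theorem 3 makes the cost linear in the horizon. Blanchet, Jin, and Liu [8] sample paths with unknown weights in a finite layered graph, at a cost that grows with the number of edges. Ferrari and Marić [12] give a perfect simulation of the stationary Fleming–Viot system when the Doeblin rate exceeds the largest killing rate. We need no such comparison. We know of no earlier exact sampler of finite expected cost for $\eta$ or $M$ in the generality of Theorems 2 and 3.

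Several of our tools are borrowed. Branching processes were used for perfect simulation of Feynman–Kac paths by Andrieu et al. [3], and our minorization follows the Jensen argument of Andrieu et al. [4]. We also use size-biased trees [16], the multigamma coupler [19] in the form given in [15], and Bernoulli factories [13, 14, 20]. Self-calling exact procedures appear in Mossel and Peres [18] and Anand and Jerrum [2]. The Doeblin property of the conditioned kernels in §6 is due to Champagnat and Villemonais [10].

## 2. Killed chains, simulators, and coins

Let $K$ be a sub-Markov kernel on a Polish space $S$, and fix $a\in S$. On input $x$, the *simulator* returns a state with law $K(x,\cdot)$, and reports death with the remaining probability. Calls are independent. An algorithm may call the simulator at any state that it has been given or has seen. It may also test whether a state equals $a$, and use uniform random numbers and real arithmetic. Its *cost* is the number of simulator calls.

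Put $h_n=K^n1$ and $Z_n=h_n(a)$. The measure

$$K_x^{(n)}(dx_0,\dots,dx_n)=\delta_x(dx_0)K(x_0,dx_1)\cdots K(x_{n-1},dx_n)$$

has mass $h_n(x)$. If this mass is positive, $Q_x^n=K_x^{(n)}/h_n(x)$ is the zero-variance change of measure for computing it.

**Assumption 1.** *There are known constants $\kappa\ge2$ and $\lambda_0>0$ such that, for some $\lambda\ge\lambda_0$,*

$$h_n(x)\le\kappa\lambda^n\quad\text{and}\quad Z_n\ge\lambda^n/\kappa,\qquad x\in S,\ n\ge0 .$$

The number $\lambda$ is not supplied to any algorithm. Throughout, $C$ denotes a computable constant, bounded by a universal polynomial in $\kappa$, whose value may change from line to line.

Put $k(x)=K(x,\{a\})$ and $K_0(x,dy)=K(x,dy)I(y\ne a)$. The next assumption is the spectral gap.

**Assumption 2.** *For a known integer $m\ge1$, $K_0^m1(x)\le\lambda^m/2$ for all $x\in S$.*

Under Assumptions 1 and 2, the resolvent $R_\ell=\sum_{j\ge0}\ell^{-j-1}K_0^j$ is a bounded kernel for $\ell>2^{-1/m}\lambda$. Put $\psi(\ell)=R_\ell k(a)$.

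**Lemma 1.** *Under Assumptions 1 and 2, $\psi$ is strictly decreasing and $\psi(\lambda)=1$. The unique probability with $\eta K=\lambda\eta$, and the unique bounded function with $Kv=\lambda v$ and $v(a)=1$, are*

$$\eta=\frac{R_\lambda(a,\cdot)}{R_\lambda1(a)},\qquad v=R_\lambda k .$$

Proof. Cutting a path at its visits to $a$ gives

$$\sum_{n\ge0}\ell^{-n}Z_n=\ell R_\ell1(a)\sum_{i\ge0}\psi(\ell)^i .$$

The left side is finite exactly when $\ell>\lambda$. By continuity, $\psi(\lambda)=1$. As a nonzero power series in $1/\ell$ with nonnegative coefficients and no constant term, $\psi$ is strictly decreasing.

The eigenvalue equations read $\eta(\lambda-K_0)=\eta(k)\delta_a$ and $(\lambda-K_0)v=v(a)k$. These force the stated formulas, which satisfy the equations because $\psi(\lambda)=1$. □

For $v(x)>0$, put $M(x,dy)=K(x,dy)v(y)/(\lambda v(x))$. Let $Q_x^\infty$ be the law of the chain with this kernel started at $x$.

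To *simulate* a sub-probability measure $\zeta$ means to return a point with law $\zeta$, and to fail with the remaining probability. A *$p$-coin* is a procedure that returns a head with probability $p$. Repeated runs are always independent, and we compute their total expected cost by Wald's identity without further comment.

We use one published Bernoulli factory (Huber [13, Theorem 1]):

> Given $b>1$, $\epsilon\in(0,1)$, and a $p$-coin with $bp\le1-\epsilon$, one can flip a $bp$-coin with at most $9.5\,b/\epsilon$ expected flips.

The following consequence is a quantitative form of the familiar division of coins; see [20].

**Lemma 2.** *Suppose that we can simulate $\zeta$, of mass $q$, and flip a $p$-coin with $p>0$. Let $\alpha>0$ be known, with $\alpha q\le p/2$. Then we can simulate $\alpha\zeta/p$ with at most $229\max(1,\alpha)/p$ expected runs of the two procedures.*

Proof. Put $\alpha'=\max(1,\alpha)$. Thinning gives coins with biases $q'=q\alpha/\alpha'$ and $p'=p/\alpha'$. Choose one of them uniformly and flip it, repeating until a head appears. This takes $2/(p'+q')$ flips on average. The head comes from the first coin with probability $s=q'/(p'+q')\le1/3$.

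Draw $J\ge1$ with $\mathrm P(J=j)=2^{-j}$, and flip $J$ coins of bias $2s$ by Huber's factory with $\epsilon=1/3$. All are heads with probability $\sum_{j\ge1}s^j=\alpha q/p$. The expected number of runs so far is at most $2\cdot57\cdot2/p'$.

If all are heads, simulate $\zeta$ until it succeeds and return the result. Otherwise fail. This adds at most $\alpha/p$ expected runs. □

## 3. The zero-variance change of measure over a finite horizon

Running the chain until it survives takes about $\lambda^{-n}$ attempts. Branching at rate $1/\lambda$ would offset the deaths, but any estimate of $\lambda$ can be badly wrong. We therefore construct a Markov chain on paths that has the right invariant law for every guessed rate. A separate coin suppresses excessive guesses strongly enough to make a known minorization valid.

**Theorem 1.** *Under Assumption 1, for every $x\in S$ and $n\ge0$, the measure $K_x^{(n)}/(2\kappa^2Z_n)$, whose mass is*

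$$\rho_n(x)=\frac{h_n(x)}{2\kappa^2Z_n}\le\frac12,$$

*can be simulated at expected cost at most $Cn^2/\lambda_0$. If $h_n(x)>0$, then $Q_x^n$ can be sampled exactly at expected cost at most $Cn^2\lambda^n/(\lambda_0h_n(x))$.*

Proof. The second assertion follows from the first by repetition, and the case $n=0$ is trivial.

Let $\mu$ be the measure on labelled paths that equals $K_a^{(n)}$ on label 0 and $K_x^{(n)}$ on label 1. Write $|\mu|$ for its mass, and put $\pi=\mu/|\mu|$. A sample from $\pi$ simulates $K_x^{(n)}/|\mu|$. It also gives a coin with bias $Z_n/|\mu|\ge1/(1+\kappa^2)$. By Lemma 2 with $\alpha=1/(2\kappa^2)$, it suffices to sample $\pi$ at expected cost $Cn^2/\lambda_0$.

*Step 1: guessing the branching rate.* We use a standard particle estimate of $Z_n$; cf. [9]. Put $N_1=\lceil16\kappa^6n/\lambda_0\rceil$ and $\xi_0=\delta_a$. Given $\xi_{j-1}\ne0$, draw $N_1$ independent points from its normalization and call the simulator at each. Let $\xi_j$ put mass $\xi_{j-1}(1)/N_1$ at every surviving output. If $\xi_{j-1}=0$, put $\xi_j=0$.

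For $i\le n$, the sequence $\xi_j(h_{i-j})$, $0\le j\le i$, is a martingale from $Z_i$ to $\xi_i(1)$. We have $K(h_{i-j}^2)\le\kappa^2\lambda^{2(i-j)+1}$. Thus its $j$th increment has conditional variance at most $\xi_{j-1}(1)^2\kappa^2\lambda^{2(i-j)+1}/N_1$. With $e_j=\lambda^{-2j}\mathrm E\,\xi_j(1)^2$, this gives

$$\lambda^{-2i}\operatorname{var}\xi_i(1)\le\frac1{16\kappa^4n}\sum_{j<i}e_j .$$

By induction, $e_i\le2\kappa^2$ for $i\le n$. Hence $\operatorname{var}\xi_n(1)\le\lambda^{2n}/(8\kappa^2)\le Z_n^2/8$.

Put

$$z=\min\{1/\lambda_0,\ (6\kappa\,\xi_n(1))^{-1/n}\},\qquad\theta=z\lambda,\qquad g=\max(1,\theta^n).$$

Only $z$ is used by the algorithm. Call $z$ *good* if $1/(9\kappa^2)\le\theta^n\le1/3$. This holds when $|\xi_n(1)-Z_n|\le Z_n/2$. By Chebyshev's inequality, $z$ is good with probability at least $1/2$.

*Step 2: a coin that suppresses excessive guesses.* In a *$z$-tree*, an individual at $y$ calls the simulator at $y$ a Poisson($z$) number of times. The surviving outputs are its children. Generation $j$ of a tree rooted at $y$ has mean size $z^jh_j(y)\le\kappa\theta^j$.

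Grow $N_2=\lceil2\kappa^2n\rceil$ independent $z$-trees from $a$, processing one individual at a time. Return a tail as soon as their total size exceeds $4\kappa nN_2$. Return a head if they all die out before that happens. Let $r(z)$ be the bias of this coin. Its expected cost is at most $Cn^2/\lambda_0$. We claim that

$$r(z)\,g\le1\quad\text{for every }z,\qquad r(z)\ge\tfrac12\quad\text{for good }z.\tag{1}$$

For good $z$, we have $\sum_j\theta^j\le1/(1-e^{-1/n})\le2n$. Markov's inequality gives the second claim.

For the first claim we may assume $\theta>1$. Let $F_i$ be the size of generation $i$ in one tree rooted at $a$. Sorting pairs of individuals by their last common ancestor gives

$$\mathrm EF_i^2=\sum_{j=0}^i z^jK^j\big[(z^{i-j}h_{i-j})^2\big](a)\le\kappa\,\mathrm EF_i\sum_{j=0}^i\theta^j .$$

Since $\mathrm EF_i\ge\theta^i/\kappa$, it follows that

$$\mathrm P(F_i>0)\ge\frac{(\mathrm EF_i)^2}{\mathrm EF_i^2}\ge\frac{1-1/\theta}{\kappa^2}.$$

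Write the extinction probability as $e^{-\phi(z)}$. Then $\phi(z)\ge(1-1/\theta)/\kappa^2$, which is at least $(\log\theta)/(2\kappa^2)$ when $\theta\le2$.

Next, $\phi(z)/z$ is the integral, against $K(a,dy)$, of the survival probability of a $z$-tree rooted at $y$. It is therefore nondecreasing in $z$. For $\theta>2$,

$$\phi(z)\ge\frac\theta2\,\phi(2/\lambda)\ge\frac\theta{4\kappa^2}\ge\frac{\log\theta}{2\kappa^2}.$$

In both cases $r(z)\le e^{-N_2\phi(z)}\le\theta^{-n}$. This proves (1).

*Step 3: a reversible chain on paths.* Put $N_3=144\kappa^4n$. A *forest* consists of a Poisson($N_3$) number of $z$-trees rooted at $a$ and labelled 0, and an independent Poisson($N_3$) number rooted at $x$ and labelled 1. Grow it for $n$ generations. Call the individuals in generation $n$ its *leaves*, and let $F$ be their number. Each leaf $l$ has a labelled ancestral path $\omega_l$.

For a path $\omega=(x_0,\dots,x_n)$, grow independent $z$-trees from $x_0,\dots,x_{n-1}$. Let $G(\omega)$ be one plus the sum over $j$ of the size of generation $n-j$ in the tree from $x_j$. Then

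$$\mathrm EG(\omega)\le\kappa\sum_{j=0}^n\theta^j\le2\kappa ng.\tag{2}$$

Generating either a forest or $G(\omega)$ costs at most $Cn^2g/\lambda_0$ on average.

Apply the Mecke formula for Poisson processes to the roots, and then to each generation along the ancestry of a leaf. For nonnegative $\varphi$, this gives

$$\mathrm E\sum_l\varphi(\omega_l,F)=N_3z^n\int\mu(d\omega')\,\mathrm E\,\varphi\big(\omega',F+G(\omega')\big),\tag{3}$$

where $F$ and $G(\omega')$ on the right are independent.

Define a transition from $\omega$ as follows.

1. Draw a fresh $z$ by Step 1 and flip the $r(z)$-coin. On a tail, stay at $\omega$.
2. Grow a forest. If $F=0$, stay. Otherwise let $\omega'$ be the path of a uniformly chosen leaf.
3. Generate $G(\omega)$ and move to $\omega'$ with probability $F/(F+G(\omega))$. Otherwise stay.

By (3), the kernel of accepted moves, given $z$, is

$$r(z)N_3z^n\,\mathrm E\Big[\frac1{F+G(\omega)+G(\omega')}\Big]\,\mu(d\omega'),$$

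with three independent variables in the denominator. Its density is symmetric in $\omega$ and $\omega'$. Hence the transition kernel $\Gamma$ preserves $\pi$.

*Step 4: regeneration.* Let $p=p(\omega,z,F)$ be the acceptance probability in item 3, averaged over $G(\omega)$. Repeating item 3 with $\omega,z,F$ fixed gives a $p$-coin. We also have a coin with bias

$$q=q(z,F)=\frac{r(z)\,I(F\ge n)}{6\kappa}.$$

For $F\ge n$, Jensen's inequality, (2), and (1) give

$$p\ge\frac F{F+2\kappa ng}\ge\frac1{3\kappa g}\ge2q .$$

This holds whether or not $z$ is good. After each accepted move, flip a $q/p$-coin by Lemma 2, and declare a *regeneration* on a head.

Given the outcome of items 1 and 2, a proposed path is accepted with a regeneration with probability $q$. This does not depend on $\omega$. Thus

$$\Gamma(\omega,\cdot)=\epsilon\nu+\Gamma_0(\omega,\cdot),\qquad\epsilon=\mathrm E[r(z)q(z,F)],$$

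where $\nu$ is a fixed probability and $\Gamma_0$ describes the transitions without regeneration.

For good $z$, (2) and (3) give $\mathrm EF\ge N_3/(9\kappa^3)=16\kappa n$ and $\operatorname{var}F\le2\kappa n\,\mathrm EF$. Chebyshev's inequality yields $\mathrm P(F\ge n\mid z)\ge1/2$. Together with Step 1 and (1), this shows that $\epsilon\ge1/(96\kappa)$.

Iterating $\pi=\epsilon\nu+\pi\Gamma_0$ gives $\pi=\epsilon\sum_{i\ge0}\nu\Gamma_0^i$. So we may start from $\nu$, run until the first regeneration, and return the path held just before it. To sample $\nu$, repeat items 1 and 2, followed by a $q$-coin when a path is proposed, until that coin shows a head. Each of these two phases takes $1/\epsilon$ rounds on average.

It remains to bound the cost of one round. The division is invoked with probability $p$ and uses at most $229/p$ expected flips. By (1), the expected cost of a round, given $\omega$ and $z$, is therefore at most

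$$C\big(1+r(z)g\big)n^2/\lambda_0\le2Cn^2/\lambda_0 .\qquad\square$$

## 4. The Perron–Frobenius change of measure and the quasi-stationary distribution

Lemma 1 expresses $\eta$ and $v$ through the resolvent at $\lambda$. We will see that a coin of bias $\lambda$ is enough to simulate this resolvent. To make such a coin, we write the eigenvalue equation as a procedure that calls itself less than once on average.

**Theorem 2.** *Under Assumptions 1 and 2, there is a bound $B$, polynomial in $\kappa$, $m$, and $1/\lambda_0$, for which the following hold:*

*(i) An exact sample from $\eta$, or a flip of a $\lambda$-coin, has expected cost at most $B$.*

*(ii) If $v(x)>0$, an exact sample of the first $n$ steps of $Q_x^\infty$ has expected cost at most $nB/v(x)$.*

Proof. Replace $K$ by $K/16$ through additional killing. This divides $\lambda$ and $\lambda_0$ by 16, and leaves $\kappa,m,\eta,v,M$ unchanged. We may therefore assume $\lambda\le1/16$. Once $\eta$ can be sampled, a coin for the original eigenvalue is obtained by drawing from $\eta$ and recording survival in one call to the original simulator.

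Put $L=4m$, so that $K_0^L1\le\lambda^L/16$. Call $\ell$ *admissible* if $|\ell/\lambda-1|\le1/(2L)$. In that case $R_\ell$ is defined, and $1/2\le(\ell/\lambda)^j\le2$ for $j\le L$. Put

$$\epsilon=\frac{\lambda_0}{32\kappa L}.$$

*Step 1: simulating the resolvent.* Suppose that we have an $\ell$-coin with $\ell$ admissible. Adjoin states $d_L,\dots,d_0$. From $d_j$, $j\ge1$, the chain moves to $d_{j-1}$ with probability $\ell$ and otherwise dies. From $d_0$ it dies. Assumption 1 still holds, since $\kappa\ge2$. Theorem 1 at $d_j$ gives a coin with bias

$$\frac{\ell^j}{2\kappa^2Z_j}\ge\frac1{4\kappa^3},\qquad j\le L .$$

Theorem 1 at $x$, followed by rejection of paths that enter $a$, simulates $K_0^j(x,\cdot)/(2\kappa^2Z_j)$. By Lemma 2, we can simulate the kernels

$$2K_0^L/\ell^L\qquad\text{and}\qquad K_0^j/(4\kappa\ell^j),\quad0\le j<L,$$

all of which have mass at most $1/2$.

Choose $i\ge0$ with probability $2^{-i-1}$, and choose $j$ uniformly from $\{0,\dots,L-1\}$. Run $i$ steps of the first kernel and one step of the second. This simulates $\ell R_\ell/(8\kappa L)$. Thinning by a $\lambda_0/(4\ell)$-coin, obtained from Lemma 2, gives $\epsilon R_\ell$.

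The expected number of simulator calls and $\ell$-flips is bounded by a computable polynomial $B_1$ in $\kappa,m,1/\lambda_0$. The bound is uniform in the starting state and in admissible $\ell$. We also note that $\sup_xR_\ell1(x)\le1/\epsilon$. Fix

$$\delta=\min\{\epsilon^3,\ \epsilon^2/(458B_1)\}.$$

*Step 2: a coin whose bias is close to $\lambda$.* Let $N=2^i$ be the least power of two with $N\ge4(\log\kappa)/\delta$. Put $\ell_1=Z_N^{1/N}$. Assumption 1 gives $|\ell_1-\lambda|\le\delta\lambda/2$.

Draw the endpoint $Y$ of a path from $Q_a^{2^j}$ and flip a $\rho_{2^j}(Y)$-coin. The resulting bias is

$$s_j=\frac{Z_{2^{j+1}}}{2\kappa^2Z_{2^j}^2}\ge\frac1{2\kappa^5}.$$

The product of suitable powers telescopes:

$$Z_1\prod_{j=0}^{i-1}s_j^{\,2^{-j-1}}=\frac{\ell_1}{(2\kappa^2)^{1-1/N}}.\tag{4}$$

For $0<\alpha<1$, an $s^\alpha$-coin needs at most $1/s$ expected flips of an $s$-coin [17]. Indeed, $1-s^\alpha=\sum_{l\ge1}c_l(1-s)^l$ for a known probability vector $(c_l)$. Draw $l$ from this vector and flip up to $l$ times, stopping at the first head. Return a head if one appears.

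We therefore have a coin for (4). Lemma 2 with $p=1$ turns it into an $\ell_1$-coin of polynomial expected cost.

*Step 3: a fixed-point equation.* For $t\in[0,1]$, put

$$\ell(t)=(1-\delta)\ell_1+\delta t .$$

Given a $t$-coin, we flip an $\ell(t)$-coin by using the $t$-coin with probability $\delta$ and the $\ell_1$-coin otherwise. The solution of $\ell(t_*)=\lambda$ satisfies $\lambda/2\le t_*\le3\lambda/2$. Also $|\ell(t)-\lambda|\le\delta\le\lambda_0/(2L)$, so every $\ell(t)$ is admissible.

Define

$$D(t)=R_{\ell(t)}R_{\ell(0)}k(a),\qquad\Delta=\frac{\psi(\ell(0))-1}\delta,\qquad\Phi(t)=\frac\Delta{D(t)}.$$

The resolvent identity gives

$$\psi(\ell(0))-\psi(\ell(t))=\delta tD(t).$$

By Lemma 1, $\Delta=t_*D(t_*)$, and $t_*$ is the only fixed point of the continuous map $\Phi$ on $[0,1]$.

Keeping only the first term of $R_{\ell(t)}$ shows that $D(t)\ge\psi(\ell(0))\ge1$. A second use of the resolvent identity gives $|D(t)-D(t_*)|\le\delta/\epsilon^3\le1$. Consequently,

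$$\Phi(t)\le2t_*\le\tfrac12,\qquad0\le t\le1.\tag{5}$$

We now construct a $\Phi(t)$-coin from a $t$-coin. For the denominator, start at $a$, simulate $\epsilon R_{\ell(t)}$ and then $\epsilon R_{\ell(0)}$, and check whether one further transition enters $a$. This is an $\epsilon^2D(t)$-coin. It uses at most $\delta B_1$ expected $t$-flips.

The numerator needs no $t$-flips. In the same way, we have a coin with bias $p=\epsilon\psi(\ell(0))$. Put

$$p'=1-\frac{1-p}{1-\epsilon}=\frac{\epsilon\delta\Delta}{1-\epsilon}\ge\frac{\epsilon\delta\lambda_0}2 .$$

Huber's factory, applied to the $(1-p)$-coin with this lower bound as its slack, gives a $(1-p')$-coin and hence a $p'$-coin. Since $\epsilon^2\Delta=t_*\epsilon^2D(t_*)\le1/2$, Lemma 2 rescales it to an $\epsilon^2\Delta$-coin. Both operations have polynomial expected cost.

By (5), Lemma 2 divides the numerator coin by the denominator coin with at most $229/\epsilon^2$ expected flips. The resulting $\Phi(t)$-coin uses at most

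$$229\,\delta B_1/\epsilon^2\le\tfrac12$$

expected $t$-flips. Its other expected cost is at most a polynomial $B_2$. Both bounds hold for all $t\in[0,1]$.

*Step 4: closing the recursion.* Let $\mathcal T$ run the procedure of Step 3, answering each request for a $t$-flip by a recursive call to $\mathcal T$. To analyze it, let $\mathcal T_0$ always return a tail. Let $\mathcal T_{j+1}$ run Step 3 with $\mathcal T_j$ as its $t$-coin.

The biases of these procedures satisfy $t_{j+1}=\Phi(t_j)$. In $\mathcal T_j$, the expected number of calls at depth $i\le j$ is at most $2^{-i}$. Its expected cost is therefore at most $2B_2$.

When run with the same randomness, $\mathcal T$ and $\mathcal T_j$ agree unless the latter makes a call at depth $j$. That has probability at most $2^{-j}$. Hence $\mathcal T$ halts almost surely and has bias $\lim_jt_j$. This limit is a fixed point of $\Phi$, so it equals $t_*$. Fatou's lemma bounds the expected cost by $2B_2$.

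We now have a coin with bias $\ell(t_*)=\lambda$, and Step 1 simulates $\epsilon R_\lambda$. Started at $a$, this succeeds with probability at least $\epsilon$. By Lemma 1, the output given success has law $\eta$. This proves (i).

Simulating $\epsilon R_\lambda(y,\cdot)$ and checking for a transition into $a$ gives an $\epsilon v(y)$-coin. To sample $M(x,\cdot)$, call the simulator at $x$ and accept a surviving output with this coin, repeating until acceptance. Each attempt succeeds with probability $\epsilon\lambda v(x)$. Finally, under $Q_x^\infty$,

$$\mathrm E\frac1{v(X_j)}\le\frac{h_j(x)}{\lambda^jv(x)}\le\frac\kappa{v(x)} .$$

Summing over $j<n$ proves (ii). □

**Remark 1 (Estimation without population bias).** Theorem 2 gives independent, bounded, unbiased observations of $\lambda$ and of $\eta(f)$ for bounded $f$. Ordinary finite-sample confidence intervals apply to them, with no allowance for burn-in or population size.

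## 5. Examples

In each example, the algorithms need valid numerical values for the constants in the assumptions. Some such prior information is needed even for stationary distributions [5].

**Example 1 (An approximate eigenfunction).** Return to the weights $\beta$ of §1. Let $u>0$ be a known function with $\beta(x,y)u(y)\le bu(x)$ on all possible transitions, where $b$ is known. Put

$$K(x,dy)=\frac{\beta(x,y)u(y)}{bu(x)}P(x,dy).\tag{6}$$

To simulate $K$, draw from $P(x,\cdot)$ and keep the result with the displayed probability. No normalizing integral is needed.

Suppose that $\beta P$ has an eigenfunction $v^*$ with eigenvalue $\lambda^*>0$, and that $u/\kappa\le v^*\le u$. Then $v^*/u$ is an eigenfunction of $K$ with values in $[1/\kappa,1]$. Assumption 1 therefore holds with $\lambda=\lambda^*/b$, for any $a$ and any positive $\lambda_0\le\lambda$.

Here $Q_x^T$ is the zero-variance measure for the terminal reward $u$. For a reward $0\le f\le u$ with positive expectation, accepting the path with probability $f(X_T)/u(X_T)$ gives its zero-variance measure. If Assumption 2 also holds, $M$ is exactly the kernel in [6, Example 20].

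**Example 2 (Convergence in a weighted norm).** Let $K^*$ be sub-Markov, and let $V\ge1$ satisfy $V(y)\le bV(x)$ on its transitions. Lyapunov criteria such as those in [11] give convergence of the normalized powers of $K^*$ in the $V$-weighted norm. After conjugating by $u=V$ as in (6), such convergence takes the form

$$\sup_x\big\|\lambda^{-n}K^n(x,\cdot)-\tilde v(x)\tilde\eta\big\|_{\rm TV}\longrightarrow0,\tag{7}$$

where $\tilde v$ is a bounded eigenfunction and $\tilde\eta$ is a finite eigenmeasure. Suppose that $\tilde v(a)\tilde\eta(\{a\})>0$. Assumption 1 follows at once. We check Assumption 2.

The measures $\lambda^{-j}\tilde\eta K_0^j$ decrease to a measure $\eta'$ with $\eta'K_0=\lambda\eta'$ and $\eta'(\{a\})=0$. Integrating $K\tilde v=\lambda\tilde v$ against $\eta'$ gives $\eta'(k)=0$. Thus $\eta'K=\lambda\eta'$, and (7) makes $\eta'$ a multiple of $\tilde\eta$. Its mass at $a$ then forces $\eta'=0$. Since

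$$\lambda^{-n-j}K_0^{n+j}1\le\lambda^{-n}K^n\big(\lambda^{-j}K_0^j1\big),$$

(7) makes the left side uniformly small for large $n$ and $j$.

Theorem 2 therefore applies. Accepting a sample $Y$ from $\eta$ with probability $1/V(Y)$ gives the corresponding quasi-stationary distribution of $K^*$.

**Example 3 (Chains without an atom).** Suppose that $K(x,\cdot)=K_r(x,\cdot)+s(x)\nu$, that $\nu$ can be sampled, and that the simulator reports which component it used. Adjoin a symbol $a$, and define

$$K'(x,\cdot)=K_r(x,\cdot)+s(x)\delta_a,\qquad K'(a,\cdot)=\int\nu(dy)K'(y,\cdot).$$

If $K'$ satisfies Assumptions 1 and 2, sample its quasi-stationary distribution and replace an output $a$ by a draw from $\nu$. The result is quasi-stationary for $K$, with the same eigenvalue.

## 6. The optimal cost under a Doeblin condition

When the conditioned chain mixes uniformly, the eigenvalue can be avoided altogether and the cost can be determined.

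**Assumption 3.** *For known $m\ge1$ and $c\in(0,1]$, $K^m(x,\{a\})\ge c\,h_m(x)$ for all $x\in S$.*

Put $\tau=m/c$. Inequality (9) below shows that Assumptions 1 and 3 imply Assumption 2, with a larger $m$. Thus $\eta$ and $v$ are defined. For finite $T$, put $\eta_T=K^T(a,\cdot)/Z_T$ and $v_T=h_T/Z_T$. Put $\eta_\infty=\eta$ and $v_\infty=v$. Note that $v_T(a)=1$.

**Remark 2 (Scope of the assumption).** Suppose that $S$ is countable, all $h_n$ are positive, and the laws $K^n(x,\cdot)/h_n(x)$ converge in total variation to $\eta$ at an exponential rate, uniformly in $x$. This is the property studied in [10]. Assumption 3 then holds at every $a$ with $\eta(\{a\})>0$. Assumption 1 also holds, because $h_{n+1}(x)/h_n(x)\to\eta(h_1)$ at a uniform exponential rate.

**Theorem 3.** *Under Assumptions 1 and 3, the following hold for every $T\in\{0,1,\dots,\infty\}$:*

*(i) The law $\eta_T$ can be sampled exactly at expected cost at most $C\tau^2/\lambda_0$.*

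*(ii) If $v_T(x)>0$ and $n\le T$ is finite, the first $n$ steps of $Q_x^T$ can be sampled exactly at expected cost at most $C\tau(n+\tau)/(\lambda_0v_T(x))$.*

### 6.1. The terminal distribution

Proof of Theorem 3(i). Put

$$A=K^m,\qquad H_t=h_{mt},\qquad w_t=H_t/\lambda^{mt},\qquad\gamma=c/(4\kappa^2).$$

Observe the conditioned chain every $m$ steps. With $t\ge1$ such steps remaining, its kernel is

$$\Pi_t(y,dy')=\frac{A(y,dy')H_{t-1}(y')}{H_t(y)} .$$

Write $\hat A(y,\cdot)=A(y,\cdot)/H_1(y)$. When the chain moves from $y$ to $a$, *mark* the move with probability $b_1b_2$, where

$$b_1=\frac c{2\hat A(y,\{a\})},\qquad b_2=\int\hat A(y,dy')\rho_{m(t-1)}(y')=\frac{H_t(y)}{2\kappa^2H_1(y)H_{t-1}(a)} .$$

Both factors are at most $1/2$, and $\Pi_t(y,\{a\})b_1b_2=\gamma$. Hence $\Pi_t=\gamma\delta_a+(1-\gamma)\Pi_t^\circ$, where $\Pi_t^\circ$ is the kernel of a step conditioned to be unmarked. For an initial law $\chi$ on $\{H_t>0\}$,

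$$\chi\Pi_t\cdots\Pi_1=\sum_{j<t}\gamma(1-\gamma)^j\,\delta_a\Pi_j^\circ\cdots\Pi_1^\circ+(1-\gamma)^t\chi\Pi_t^\circ\cdots\Pi_1^\circ.\tag{8}$$

Let $A_0$ be $A$ with its transitions into $a$ removed. A path that avoids $a$ has no marks, so

$$A_0^t1\le(1-\gamma)^tH_t\le\kappa(1-\gamma)^t\lambda^{mt}.\tag{9}$$

Write a finite $T$ as $r+mt$ with $0\le r<m$, and put $t=\infty$ if $T=\infty$. Draw $J\ge0$ with $\mathrm P(J=j)=\gamma(1-\gamma)^j$.

- If $J<t$, start at $a$ and run $\Pi_J^\circ,\dots,\Pi_1^\circ$.
- If $J\ge t$, draw $X_r$ under $Q_a^T$ by Theorem 1, and run $\Pi_t^\circ,\dots,\Pi_1^\circ$ from it. The initial draw costs at most $Cm^2(J+1)^2/\lambda_0$ on average.

For finite $T$, (8) shows that the endpoint has law $\eta_T$. For $T=\infty$, take $\chi(dx)=\eta(dx)w_t(x)$ in (8). Its left side is then $\eta$, and letting $t\to\infty$ gives the same conclusion.

We run the unmarked kernels in blocks of $L_0=\lceil1/\gamma\rceil$ steps, with a possibly shorter last block. Since $\gamma\le1/4$, we have $1/5\le(1-\gamma)^{L_0}\le1/2$. Consider a block of $s$ steps that begins at $x$, and now let $t$ denote the number of steps remaining. Draw a path from $Q_x^{mt}$ and flip the marks for its first $s$ observed steps. Accept this segment if there are no marks, and otherwise repeat. The accepted segment has the required law, and at most five attempts are needed on average.

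We claim that one attempt has expected cost at most

$$\frac{Cm^2t^2}{\lambda_0w_t(x)}.\tag{10}$$

Theorem 1 gives this bound for drawing the path. The observed states $Y_j$ of that path satisfy

$$\mathrm E\frac1{w_{t-j}(Y_j)}\le\frac{w_j(x)}{w_t(x)}\le\frac\kappa{w_t(x)}.\tag{11}$$

Consider a state $y$ with $i$ steps remaining. One draw from $\hat A(y,\cdot)$ costs at most $Cm^2/(\lambda_0w_1(y))$. By Lemma 2, the $b_1$-coin takes at most $229/\hat A(y,\{a\})$ such draws. It is needed with probability

$$\Pi_i(y,\{a\})\le\kappa\hat A(y,\{a\})\frac{w_1(y)}{w_i(y)} .$$

Flip the $b_2$-coin only after a head on the $b_1$-coin. This happens with probability at most $\kappa cw_1(y)/w_i(y)$. The $b_2$-coin takes one draw from $\hat A(y,\cdot)$ and one run of Theorem 1 with horizon at most $mt$.

The expected marking cost at $y$ is therefore at most $Cm^2(1+ct^2)/(\lambda_0w_i(y))$. Sum over $s\le\min(t,L_0)$ steps, and use (11) and $cL_0\le C$. This proves (10).

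It remains to bound the mean of $1/w_t(x)$ at the start of a block. For the first block it is at most $\kappa^2$, by Assumption 1. For later blocks, put $f_j(x)=(A_0^{j-1}A)(x,\{a\})$. By (9) and decomposition at the first visit to $a$, for $t\ge L_0$,

$$\tfrac12w_{L_0}(x)\le\sum_{j=1}^{L_0}\frac{f_j(x)}{\lambda^{mj}}w_{L_0-j}(a)\le\kappa^2\sum_{j=1}^{L_0}\frac{f_j(x)}{\lambda^{mj}}w_{t-j}(a)\le\kappa^2w_t(x).$$

Conditioning on acceptance multiplies the first bound in (11) by at most five. At the start of the next block, the required mean is thus at most $10\kappa^2$.

Given $J$, the total expected cost is at most $C(1+\gamma J)m^2(J+1)^2/\lambda_0$. Averaging over $J$ gives at most $Cm^2/(\gamma^2\lambda_0)$, which has the stated form. □

### 6.2. The conditioned path

Proof of Theorem 3(ii). For finite or infinite $U$, and finite $i$, put $D_{U,i}=\eta_U(h_i)$. This equals $Z_{U+i}/Z_U$ for finite $U$, and $\lambda^i$ for $U=\infty$. In both cases,

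$$K^iv_U=D_{U,i}\,v_{U+i},\qquad D_{U,i}\ge\lambda^i/\kappa^2.\tag{12}$$

Drawing $Y$ from $\eta_U$ and flipping a $\rho_i(Y)$-coin gives a coin with bias

$$d_{U,i}=\frac{D_{U,i}}{2\kappa^2Z_i}\ge\frac1{2\kappa^5}.$$

By part (i) and Theorem 1, its expected cost is at most $C(\tau^2+i^2)/\lambda_0$.

We first construct a coin with bias $v_T(x)/(8\kappa^5)$ and expected cost at most $C\tau^2/\lambda_0$. Put $L=\lceil\gamma^{-1}\log(4\kappa^3)\rceil$ and $N=mL\le C\tau$. If $T<N$, thin the $\rho_T(x)$-coin. Otherwise put $U=T-N$. Decomposing (12) at the first observed visit to $a$ gives

$$D_{U,N}\,v_T(x)=A_0^Lv_U(x)+\sum_{j=1}^Lf_j(x)D_{U,N-mj}.\tag{13}$$

Choose one of the following actions with probability $1/2$ each. Any failure returns a tail.

- Simulate $2A_0^L(x,\cdot)/D_{U,N}$. At the resulting state, call the coin recursively with horizon $U$.
- Simulate $K_x^{(N)}/(2\kappa^3D_{U,N})$. If $j\in\{1,\dots,L\}$ is the first index with $x_{mj}=a$, return a $d_{U,N-mj}$-flip. If there is no such index, return a tail.

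By (9) and (12), both measures have mass at most $1/2$. They can be simulated at expected cost $C\tau^2/\lambda_0$ using Theorem 1, the $d_{U,N}$-coin, and Lemma 2.

The second action returns a head with probability $\sum_jf_j(x)D_{U,N-mj}/(4\kappa^5D_{U,N})$. By (13), the bias of the procedure and $v_T/(8\kappa^5)$ satisfy the same linear recursion. A recursive call occurs with probability at most $1/4$. The recursion therefore has a unique bounded solution, and the expected cost is as claimed.

Now let $s\le\min(T,\lceil\tau\rceil)$. The first $s$ steps of $Q_x^T$ have law proportional to $K_x^{(s)}(d\omega)v_{T-s}(x_s)$. Simulate $K_x^{(s)}/(2\kappa^2Z_s)$ and flip the coin just constructed at the endpoint, with horizon $T-s$. Repeat until both succeed. By (12), an attempt succeeds with probability at least $v_T(x)/C$. The block costs at most $C\tau^2/(\lambda_0v_T(x))$ on average.

Continue block by block, using the Markov property. Under $Q_x^T$, (12) gives

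$$\mathrm E\frac1{v_{T-j}(X_j)}\le\frac{h_j(x)}{D_{T-j,j}\,v_T(x)}\le\frac{\kappa^3}{v_T(x)} .$$

There are at most $1+n/\tau$ blocks, which proves the bound. □

### 6.3. Matching lower bounds

In the next theorem, an algorithm may know the state space and the exact eigenvalue, and may call the simulator at any state.

**Theorem 4.** *Fix $m=1$, $\kappa=3$, and $c,\lambda_0\in(0,1/2]$, so that $\tau=1/c$. Consider the finite kernels that satisfy Assumptions 1 and 3 with these constants.*

*(i) An algorithm that samples within total variation distance $1/64$ of $\eta$ for all these kernels has worst-case expected cost at least $10^{-5}\tau^2/\lambda_0$.*

*(ii) For $n\ge2$, an algorithm that samples the first $n$ steps of $Q_a^\infty$ exactly for all these kernels has worst-case expected cost at least $10^{-5}\tau(n+\tau)/\lambda_0$.*

Proof. Take $n=2$ for part (i), and put $\lambda=\lambda_0$. The states are $a$, *gates* $j=1,\dots,2n$, and two *wells* $(j,1),(j,-1)$ for each gate.

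On survival, every state moves to $a$ with probability $c$. Otherwise $a$ moves to a uniform gate, a gate moves to one of its two wells uniformly, and a well stays where it is.

Let $\sigma_1,\dots,\sigma_{2n}$ be independent uniform signs. The survival probability is $\lambda$ at $a$ and at the gates. At the wells it is

$$\frac\lambda{1-c/3}\ \text{ at }(j,\sigma_j),\qquad\frac\lambda{1+c}\ \text{ at }(j,-\sigma_j).$$

Then $Kv=\lambda v$ for the function that equals $1$ at $a$ and at the gates, $3/2$ at $(j,\sigma_j)$, and $1/2$ at $(j,-\sigma_j)$. Both assumptions follow.

The two survival probabilities at a well lie in $[2\lambda/3,3/5]$ and differ by at most $4\lambda c/3$. For Bernoulli laws, $\mathrm{KL}(p\,\|\,q)\le(p-q)^2/(q(1-q))$. Hence the outcomes of one simulator call under any two sign vectors have relative entropy at most $7\lambda c^2$.

Let $\mathcal H$ be the algorithm's transcript, including its random numbers, and let $N$ be its cost. By the chain rule and convexity, the mutual information between $\sigma$ and $\mathcal H$ is at most $7\lambda c^2\,\mathrm EN$. Independence of the signs and Pinsker's inequality give

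$$\sum_j\mathrm E\big[\mathrm E(\sigma_j\mid\mathcal H)^2\big]\le14\lambda c^2\,\mathrm EN .$$

For any functions $Y_j$ of the output, the Cauchy–Schwarz inequality now yields

$$\Big(\mathrm E\sum_j\sigma_jY_j\Big)^2\le14\lambda c^2\,\mathrm EN\cdot\mathrm E\sum_jY_j^2.\tag{14}$$

For (i), put $Y_j=i$ if the output is $(j,i)$, and $Y_j=0$ otherwise. Solving $\eta K=\lambda\eta$ shows that the wells on which $v$ takes the value $w\in\{1/2,3/2\}$ have total mass

$$\tfrac12(1-c)^2\big(c+(1-c)w\big).$$

Thus $\sum_j\sigma_jY_j$ has mean $(1-c)^3/2\ge1/16$ under $\eta$. Its mean under the output law is at least $1/32$. Since $\sum_jY_j^2\le1$, (14) gives $\mathrm EN\ge1/(14336\lambda c^2)$.

For (ii), put $Y_j=i$ if the first visit to gate $j$ is followed by $(j,i)$ within the first $n$ steps. Put $Y_j=0$ otherwise, and let $W=\mathrm E\sum_jY_j^2$. Under $M$, a gate that moves to a well chooses $(j,\sigma_j)$ with probability $3/4$. Hence $\mathrm E\sum_j\sigma_jY_j=W/2$.

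Every state moves to $a$ with $M$-probability at least $2c/3$. From $a$, at any time up to $n-2$, the chain next visits a new gate and then a well with probability at least $(1-c)^2/2\ge1/8$. Therefore

$$W\ge\tfrac18\Big(1+\tfrac23c(n-2)\Big)\ge\frac{1+cn}{24}.$$

By (14),

$$\mathrm EN\ge\frac W{56\lambda c^2}\ge\frac{\tau(n+\tau)}{1344\,\lambda_0}.$$

In both parts, some sign vector has expected cost at least the average. □
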